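# (k, l)-Center Queries under the Fréchet Distance: Coresets and Set Disjointness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to preprocess polygonal curves in $\mathbb{R}^d$, with $N$ vertices in total, so that the $(k,l)$-center cost of any center-set can be estimated within a factor of $1+\varepsilon$ under the continuous Fréchet distance. The parameters $d,k,l,\varepsilon$ are constants, while the input curves may have any complexity. We reduce these queries to $k$-set disjointness with polylogarithmic overhead. Conversely, for $d\ge2$ and $l\ge5$, any approximation factor below 3 solves $k$-set disjointness. We obtain query time $\widetilde O(Q)$ with space $\widetilde O(N+(N/Q)^k)$, for any $Q\ge 1$ and without assumptions on edge lengths. We also construct $\varepsilon$-coresets of cardinality $O(\Lambda^k)$, where $\Lambda-1$ is the largest diameter of an input curve divided by the optimal cost. The exponent $k$ is optimal for $d\ge2$, $l\ge5$ and $\varepsilon<1/2$ (for $k=1$, among subsets of the input). Both upper bounds rest on a locality theorem for the Fréchet distance.

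## 1 Introduction

A clustering is judged by its cost, and one often has to compare many candidate clusterings of the same data. It then pays to preprocess the data so that a *clustering query*, which asks for the cost of a given center-set, does not require another pass over the input. For points in $\mathbb{R}^d$ and the $k$-center objective this is well understood. A grid selects $O(k/\varepsilon^d)$ points, called an $\varepsilon$-coreset, on which every center-set has almost the same cost as on the whole input, cf. [1].

Our data is a set $T$ of $n$ polygonal curves with at most $m$ vertices each and $N$ vertices in total. In the $(k,l)$-center objective of Driemel et al. [14], a center-set consists of $k$ curves with at most $l$ vertices each. Its cost is the largest Fréchet distance from an input curve to the nearest center. Buchin and Rohde [9] adapted the grid construction to this objective. Their coreset grows like $(\delta/\alpha)^m$, where $\alpha$ is the cost of a constant-factor approximation and $\delta$ is the length of a longest edge in that solution. Their algorithm fails unless $\delta/\alpha\in O(n^{1/(2m)})$. This leaves two questions. How large must a coreset be? And how fast can clustering queries be answered when no small coreset exists?

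We address both for constant $d,k,l,\varepsilon$ and arbitrary $m$. First, we construct coresets of cardinality $O((1+\delta/\alpha)^k)$, so the bound does not depend on $m$ at all (Theorem 4.2). For $d\ge2$, $l\ge5$, $m\ge4k+2$ and $\varepsilon<1/2$ this is tight. If $k\ge2$, it is tight even for coresets made of arbitrary curves, and if $k=1$, it is tight for subsets of $T$ (Theorem 4.4).

Our main result concerns the second question. In *$k$-set disjointness* one preprocesses a family of sets in order to decide whether $k$ given members have a common element. We show that for $d\ge2$, $l\ge5$ and every fixed approximation factor strictly between 1 and 3, clustering queries are equivalent to this problem up to polylogarithmic factors (Theorem 5.1). The reduction to set disjointness holds for all constant $d$ and $l$. Whatever the edge lengths are, it gives

- query time $\widetilde O(Q)$ with space $\widetilde O(N+(N/Q)^k)$, for any $Q\ge1$, and
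- polylogarithmic query time with space $\widetilde O(Nm^{k-1})$.

Hence near-linear space and polylogarithmic time suffice whenever $k=1$ or $m$ is polylogarithmic. This covers the inputs on which we rule out small coresets. For $k=2$, $d\ge2$, $l\ge5$ and $Q\le\sqrt N$, the first trade-off is optimal up to polylogarithmic factors under the Strong SetDisjointness Conjecture. For larger $k$ we do not prove the trade-off optimal, but any polynomial improvement would carry over to $k$-set disjointness. With randomization, both upper bounds extend to all symmetric-norm objectives (Theorem 6.1).

The geometric ingredient is in Section 3. Near a fixed curve of small complexity, the distance between a center and an input curve equals the maximum of independent comparisons in windows of bounded length. A single window therefore witnesses that a curve is far from a center, and $k$ windows witness that it is far from $k$ centers. This is why the exponent is $k$, whereas rounding all vertices of all centers would give $kl$.

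**Related Work** Constant-factor approximations for the $(k,l)$-center objective are given in [14, 7]. The existence of sublinear coresets for it is raised again in the conclusion of [8]. For the $(k,l)$-median objective, coresets of size independent of $n$ are known [5, 20]. They rely on sampling, which does not preserve a maximum.

Earlier data structures take a single query curve. Driemel and Har-Peled [13] approximate its distance to one stored curve, within $1+\varepsilon$ for segments and within a constant factor in general. Cheng and Huang [10, 11] give approximate and exact nearest neighbor structures whose space is polynomial in $nm$, with an exponent that grows with $l$. Bringmann et al. [6] prove conditional lower bounds for near neighbor searching, including one for factors below 3 in the plane. Our lower bounds share their idea that a short curve need only encode the ones of a sparse vector. Tabulating distances to grid curves is standard for the discrete Fréchet distance, see e.g. [15]. Gudmundsson et al. [18] showed that matchings can be found greedily when all edges of one curve are long. We also exploit straight stretches, but both of our curves may have short edges.

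## 2 Preliminaries

▶ **Definition 2.1.** A *polygonal curve* $\tau$ is a continuous, piecewise affine map from a compact interval to $\mathbb{R}^d$. Its *complexity* $|\tau|$ is its number of vertices, and $\tau[a,b]$ is its restriction to $[a,b]$. For $l\ge2$, the set of curves of complexity at most $l$ is $\Delta_l$.

▶ **Definition 2.2.** The *Fréchet distance* is $d_F(\sigma,\tau)=\inf_h\max_x\|\sigma(x)-\tau(h(x))\|$, where $h$ ranges over the increasing homeomorphisms between the two domains. The *$r$-free space* of $\sigma$ and $\tau$ is $\{(x,u):\|\sigma(x)-\tau(u)\|\le r\}$.

A single point is regarded as a constant curve. We use the following standard facts, see Alt and Godau [2].

- Monotone reparameterizations do not change $d_F$. Moving each vertex of a curve by at most $\eta$ changes $d_F$ by at most $\eta$.
- We have $d_F(\sigma,\tau)\le r$ if and only if the $r$-free space contains a *monotone* path (non-decreasing in both coordinates) from the lower left to the upper right corner.
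- Such a path can be found in time $O(|\sigma||\tau|)$. It has at most $|\sigma|+|\tau|$ vertices, and each of its segments belongs to one pair of edges. The same algorithm applies when the path may start and end anywhere in given intervals of the left and right boundary.

▶ **Definition 2.3.** A *center-set* is a set $C\subset\Delta_l$ with $1\le|C|\le k$. We write
$$\operatorname{cost}(T,C)=\max_{\tau\in T}\min_{\sigma\in C}d_F(\sigma,\tau),\qquad \operatorname{opt}=\inf_C\operatorname{cost}(T,C).$$
The *elongation* of $T$ is $\Lambda=1+\max_{\tau\in T}\operatorname{diam}(\tau)/\operatorname{opt}$, where $\operatorname{diam}(\tau)$ is the Euclidean diameter of the image of $\tau$.

▶ **Definition 2.4.** A finite set $S$ of polygonal curves is an *$\varepsilon$-coreset* for $T$ if $|\operatorname{cost}(S,C)-\operatorname{cost}(T,C)|\le\varepsilon\operatorname{cost}(T,C)$ for every center-set $C$. A *$\gamma$-approximate clustering query* receives $C$ and returns a number between $\operatorname{cost}(T,C)$ and $\gamma\operatorname{cost}(T,C)$.

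▶ **Definition 2.5.** An instance of *$k$-set disjointness* is a family of non-empty finite sets $X_1,\dots,X_U$. Its *size* is $\sum_i|X_i|$. A query receives indices $i_1,\dots,i_k$, not necessarily distinct, and decides whether $X_{i_1}\cap\dots\cap X_{i_k}=\emptyset$.

If $\operatorname{opt}=0$, then $T$ has at most $k$ curves up to distance zero, each equivalent to a curve in $\Delta_l$, and both problems are trivial. So let $\operatorname{opt}>0$.

Our constructions start from a center-set $\Pi$ with $\alpha:=\operatorname{cost}(T,\Pi)\le c\cdot\operatorname{opt}$ for an absolute constant $c$. It can be computed in polynomial time [14, 7]. We may assume that every $\pi\in\Pi$ has positive length, since replacing a point by a segment of length $\alpha$ at most doubles $c$. We partition $T$ into clusters $T_\pi$ whose curves are within distance $\alpha$ of $\pi$, and we discard centers with an empty cluster. The longest edge $\delta$ in $\Pi$ then satisfies $\delta\le\max_\tau\operatorname{diam}(\tau)+2\alpha$ and $\max_\tau\operatorname{diam}(\tau)\le l\delta+2\alpha$. Thus $\Lambda=\Theta(1+\delta/\alpha)$.

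The $O$-notation hides factors that depend on $d,k,l$ and the accuracy, except in exponents. The $\widetilde O$-notation also hides $\log^{O(k)}N$. We write $[M]=\{1,\dots,M\}$. Our algorithms use a real RAM with square roots and rounding to grids. Our lower bounds use only small integer coordinates, so they apply to the word RAM.

## 3 How Local is the Fréchet Distance?

Fix a *reference curve* $\pi\in\Delta_l$ of length $L>0$, parameterized by arc length on $[0,L]$. We first put all curves near $\pi$ on this common domain.

Let $d_F(\pi,\tau)\le1/2$. Take a monotone path $(s(\lambda),t(\lambda))$, $\lambda\in[0,1]$, through the $1/2$-free space of $\pi$ and $\tau$ as in Section 2, parameterized affinely on each segment. With $\beta=\min\{1,1/(2L)\}$, the function $(1-\beta)s(\lambda)+\beta L\lambda$ is strictly increasing and differs from $s(\lambda)$ by at most $1/2$. We use it as the new parameter of the point $\tau(t(\lambda))$. Then
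$$\|\tau(s)-\pi(s)\|\le1\qquad\text{for all }s\in[0,L],\tag{1}$$
and we call $\tau$ *aligned*. Its *breakpoints* are the new parameters of the vertices of the path, together with the parameters of the vertices of $\pi$. There are at most $|\tau|+2l$ breakpoints, including $0$ and $L$. Between consecutive ones, both $\tau$ and $\pi$ are affine.

Since $\pi$ may traverse the same region several times, a matching between two aligned curves could conceivably pair up different traversals. The first lemma excludes this away from the vertices of $\pi$.

▶ **Lemma 3.1.** *Let $h$ be an increasing homeomorphism of $[0,L]$ with $\|\pi(h(t))-\pi(t)\|\le4$ for all $t$. If $s$ differs by at least $8l$ from the parameter of every vertex of $\pi$, then $|h(s)-s|\le4$.*

**Proof.** Let $[a,b]$ be the parameter interval of the edge containing $s$, and let $e$ be the unit direction of that edge. If $h(s)\in[a,b]$, the claim holds because $\pi$ is an isometry on $[a,b]$. Otherwise we may assume $h(s)>b$, by reversing $\pi$ if necessary.

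Put $f(t)=\langle\pi(t)-\pi(s),e\rangle$. Then $f(s)=0$ and $f(b)\ge8l$, and each application of $h$ changes $f$ by at most 4. For $0\le j<l$ the iterates of $h$ therefore satisfy $h^j(s)<h^j(b)<h^{j+1}(s)$ and
$$f(h^j(s))\le4l,\qquad f(h^j(b))\ge8l-4j>4l,\qquad f(h^{j+1}(s))\le4l.$$
So $f$ is not affine on any of the $l$ disjoint intervals $(h^j(s),h^{j+1}(s))$, and each of them contains an inner vertex of $\pi$. But $\pi$ has at most $l-2$ inner vertices. ◀

Now let $\sigma\in\Delta_l$ be aligned, so that it has at most $3l$ breakpoints. Put $D=8l+8$. An integer in $[0,L]$ is a *cut* of $\sigma$ if it differs by more than $D$ from every breakpoint of $\sigma$. If $s_1<\dots<s_q$ are the cuts, the *windows* of $\sigma$ are
$$J_0=[0,s_1+8],\qquad J_i=[s_i-8,\,s_{i+1}+8]\ \ (0<i<q),\qquad J_q=[s_q-8,L].$$
If there is no cut, the only window is $J_0=[0,L]$. At most $3l(2D+1)$ integers in $[0,L]$ are not cuts. Hence every window has length at most $W:=3l(2D+1)+17$.

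For an aligned curve $\tau$, an interval $J=[a,b]\subseteq[0,L]$ and a polygonal curve $\rho$, define
$$g_\tau(J,\rho)=\min_{a',b'}d_F(\rho,\tau[a',b']).$$
The minimum is over all $0\le a'\le b'\le L$ with $|a'-a|\le4$ and $|b'-b|\le4$, where we require $a'=0$ if $a=0$, and $b'=L$ if $b=L$. We call these pairs *admissible*. The minimum exists by compactness, and it is 1-Lipschitz in $\rho$ with respect to $d_F$.

Different windows choose their subcurves of $\tau$ independently. Nevertheless, the resulting matchings can always be joined without loss.

▶ **Lemma 3.2.** *For aligned curves $\sigma\in\Delta_l$ and $\tau$, the latter of any complexity,*
$$d_F(\sigma,\tau)=\max_{0\le i\le q}g_\tau(J_i,\sigma|_{J_i}).$$

**Proof.** Let $r$ denote the right-hand side. By (1), $\|\sigma(x)-\tau(x)\|\le2$ for all $x$, so $r\le2$.

We first show $r\le d_F(\sigma,\tau)$. Let $r'>d_F(\sigma,\tau)$. There is an increasing homeomorphism $h$ with $\|\sigma(x)-\tau(h(x))\|\le\min\{r',2\}$ for all $x$; if $r'\ge2$ we take the identity. By (1), $\|\pi(x)-\pi(h(x))\|\le4$. Every end point of a window, other than $0$ and $L$, differs by more than $8l$ from all vertex parameters of $\pi$. By Lemma 3.1 the pair $(h(a),h(b))$ is admissible for every window $[a,b]$. Hence $r\le r'$.

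For the converse, let $F$ be the $r$-free space of $\sigma$ and $\tau$. We draw the parameter $x$ of $\sigma$ horizontally and the parameter $u$ of $\tau$ vertically. For each window $J_i=[a,b]$ there is a monotone path $P_i\subseteq F$ from $(a,a')$ to $(b,b')$ with $(a',b')$ admissible. We show by induction that the end point of $P_i$ can be reached from $(0,0)$ by a monotone path in $F$. This holds for $P_0$, and it proves the lemma because $P_q$ ends in $(L,L)$.

Let $i\ge1$ and $s=s_i$, and let $P\subseteq F$ be a monotone path from $(0,0)$ to the end point of $P_{i-1}$. Both $P$ and $P_i$ cross the vertical strip $R=\{(x,u):|x-s|\le8\}$. This strip has two properties.

(i) Every horizontal line meets $F\cap R$ in a convex set, because $\sigma$ is affine on $[s-8,s+8]$.

(ii) No point of $F\cap R$ satisfies $4<|x-u|\le5$. For such a point, $x$ and $u$ would lie in $[s-13,s+13]$ and thus on one edge of $\pi$. This would give $|x-u|=\|\pi(x)-\pi(u)\|\le1+r+1\le4$.

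The sets $P\cap R$ and $P_i\cap R$ are connected. Each contains a point with $|x-u|\le4$, namely the last point of $P$ and the first point of $P_i$. By (ii), both satisfy $|x-u|\le4$ throughout. In particular, both begin at height at most $s-4$ and end at height at least $s+4$. So there are points $(x_1,s-4)\in P$ and $(x_2,s-4)\in P_i$ with $x_1,x_2\in[s-8,s]$.

If $x_1\le x_2$, we pass from $P$ to $P_i$ along the horizontal segment between these points, which lies in $F$ by (i).

If $x_1>x_2$, then $P_i$ later visits a point $(x_1,u_1)$ with $s-4\le u_1\le s+4$. At every height $u\in[s-4,u_1]$, the path $P_i$ has a point with $x\in[x_2,x_1]$, and $P$ has a point with $x\in[x_1,s+8]$. By (i), $(x_1,u)\in F$. So we pass from $P$ to $P_i$ along the vertical segment from $(x_1,s-4)$ to $(x_1,u_1)$. ◀

Since windows have bounded length, the piece of $\sigma$ in a window has only constantly many possible shapes after rounding. It is therefore described by its shape and one integer position. This turns a center into a few intervals, an input curve into a step function, and their distance into a range maximum.

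▶ **Theorem 3.3.** *Let $\pi\in\Delta_l$ have length $L>0$, and let $\eta\in(0,1)$ be a constant. There are an integer $M\le(l/\eta)^{O(dl)}(1+L)$ and a set $V$ of $O(1)$ numbers such that one can compute*

- *for every $\sigma\in\Delta_l$ with $d_F(\sigma,\pi)\le1/2$, in time $O(1)$, a non-empty set $K(\sigma)\subseteq[M]$ that is a union of $O(1)$ intervals, and*
- *for every polygonal curve $\tau$ with $d_F(\tau,\pi)\le1/2$, in time $O(|\tau|)$, a step function $G_\tau\colon[M]\to V$ with $O(|\tau|)$ steps,*

*so that for all such $\sigma$ and $\tau$,*
$$\Big|\,d_F(\sigma,\tau)-\max_{\kappa\in K(\sigma)}G_\tau(\kappa)\Big|\le\eta .$$

**Proof.** A *shape* is a pair $z=(w,\rho)$, where $w\in[W]$ and $\rho$ is a curve with at most $3l$ vertices, all lying on the grid $\frac{\eta}{4\sqrt d}\mathbb{Z}^d$ and within distance $W+2$ of the origin. By a volume bound there are $(l/\eta)^{O(dl)}$ shapes. A *key* is a pair $(z,a)$ with $a\in\{0,\dots,\lfloor L\rfloor\}$. We order the keys lexicographically and identify them with $[M]$. For an aligned curve $\tau$ we write
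$$g_\tau(z,a)=g_\tau\big([a,\min\{a+w,L\}],\ \pi(a)+\rho\big).$$

*The set $K(\sigma)$.* Align $\sigma$ and consider one of its windows $[a,b]$. The left end $a$ is an integer. Put $w=\lceil b-a\rceil$, so that $\min\{a+w,L\}=b$. The translated piece $\sigma[a,b]-\pi(a)$ has at most $3l$ vertices, given by $a$, $b$ and the breakpoints in between, and all have norm at most $W+1$. Rounding their coordinates down to the grid moves each by at most $\eta/4$ and yields a curve $\rho$. Let $K(\sigma)$ consist of the keys $((w,\rho),a)$ of all windows. Lemma 3.2 gives
$$\Big|\,d_F(\sigma,\tau)-\max_{\kappa\in K(\sigma)}g_\tau(\kappa)\Big|\le\eta/4.\tag{2}$$

The cuts between two consecutive breakpoints form a block of consecutive integers. Apart from at most $3l$ exceptions, each window is defined by two adjacent cuts of one block. The windows of a block are $[a,a+17]$ for consecutive values of $a$, and their pieces are segments. The translated end points $\sigma(a)-\pi(a)$ and $\sigma(a+17)-\pi(a)$ are affine functions of $a$. By (1), each stays in a fixed ball of radius 1. So the rounded shape changes $O(1)$ times within the block, at positions that are found by solving linear equations. Hence $K(\sigma)$ is a union of $O(1)$ intervals and can be computed in constant time.

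*The function $G_\tau$.* Align $\tau$ and fix a shape $z=(w,\rho)$. Call a position $a$ *irregular* if $[a-4,a+w+4]$ contains a breakpoint of $\tau$. There are at most $(|\tau|+2l)(W+9)$ irregular positions, and each becomes a step of its own.

The other positions form at most one run between any two consecutive breakpoints. Within such a run there is a fixed vector $v$ with
$$\tau(a+t)-\pi(a)=o(a)+tv\quad\text{for }-4\le t\le w+4,\qquad\text{where }o(a)=\tau(a)-\pi(a).$$
The admissible pairs are $(a+t,a+t')$ with $|t|\le4$, $|t'-w|\le4$ and $t\le t'$. So, relative to $\pi(a)$, the admissible subcurves depend on $a$ only through the translation $o(a)$. It follows that
$$|g_\tau(z,a_1)-g_\tau(z,a_2)|\le\|o(a_1)-o(a_2)\|$$
for $a_1,a_2$ in the run. As $o$ is affine and has norm at most 1, the run splits into $O(1)$ steps on each of which $g_\tau$ varies by at most $\eta/4$.

On each step, let $G_\tau$ be the value of $g_\tau$ at the first key, rounded up to a multiple of $\eta/4$. Then $|G_\tau-g_\tau|\le\eta/2$, which together with (2) proves the error bound. Since $g_\tau\le2W+7$, all values lie in a fixed set $V$ of constant size.

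One value is found by running the free-space algorithm once for each element of $V$. This takes time linear in one plus the number of breakpoints in $[a-4,a+w+4]$. Each breakpoint lies in this interval for $O(1)$ keys, so the total time is $O(|\tau|)$. ◀

## 4 Tight Coreset Bounds for the (k, l)-center Objective

We apply Theorem 3.3 to each cluster $T_\pi$, with $\pi$ as the reference curve. Let $\varepsilon\in(0,1)$. Scale the input so that $\alpha=\varepsilon/10$, and put $\eta=\varepsilon\alpha/(2c)=\varepsilon^2/(20c)$. For a center-set $C$ let
$$\mu=\min_{\sigma\in C}d_F(\sigma,\pi),\qquad C_\pi=\{\sigma\in C:d_F(\sigma,\pi)\le1/2\}.$$
For a non-empty set $S\subseteq T_\pi$ we define the estimate
$$E_\pi(S,C)=\begin{cases}\mu&\text{if }\mu\ge3/10,\\[2pt] \displaystyle\max_{\tau\in S}\ \min_{\sigma\in C_\pi}\ \max_{\kappa\in K(\sigma)}G_\tau(\kappa)&\text{otherwise.}\end{cases}$$

▶ **Lemma 4.1.** *We have $|E_\pi(S,C)-\operatorname{cost}(S,C)|\le\frac\varepsilon2\operatorname{cost}(T,C)$.*

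**Proof.** If $\mu\ge3/10$, the triangle inequality bounds the error by $\alpha=\varepsilon/10$, while $\operatorname{cost}(T,C)\ge\mu-\alpha\ge1/5$.

Otherwise every $\tau\in S$ has a center within distance $\mu+\alpha<2/5$. Centers outside $C_\pi$ have distance more than $1/2-\alpha>2/5$ from $\tau$. So $\operatorname{cost}(S,C)=\operatorname{cost}(S,C_\pi)$, and Theorem 3.3 bounds the error by $\eta\le\frac\varepsilon2\operatorname{opt}$. ◀

The coreset is built as follows. For each $\pi\in\Pi$ and each tuple $(\kappa_1,\dots,\kappa_k)\in[M]^k$ of its keys, we keep one curve $\tau\in T_\pi$ that maximizes $\min_jG_\tau(\kappa_j)$. Let $S_\pi$ be the set of curves kept from $T_\pi$.

▶ **Theorem 4.2.** *Let $T$ be a set of $n$ polygonal curves in $\mathbb{R}^d$ of any complexity, with $N$ vertices in total and elongation $\Lambda$, and let $\varepsilon\in(0,1)$. Then $T$ contains an $\varepsilon$-coreset for the $(k,l)$-center objective of cardinality at most $(l/\varepsilon)^{O(dkl)}\Lambda^k$. Given $\Pi$, it can be computed in time $O(N+n\Lambda^k)$.*

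**Proof.** We claim that $E_\pi(S_\pi,C)=E_\pi(T_\pi,C)$ for every $C$. This is clear if $\mu\ge3/10$. Otherwise list $C_\pi$ as $\sigma_1,\dots,\sigma_k$, with repetitions if necessary. For every non-empty $S\subseteq T_\pi$,
$$E_\pi(S,C)=\max_{(\kappa_1,\dots,\kappa_k)\in K(\sigma_1)\times\dots\times K(\sigma_k)}\ \max_{\tau\in S}\ \min_jG_\tau(\kappa_j).$$
By construction, the inner maximum is the same for $S_\pi$ and $T_\pi$, which proves the claim.

By Lemma 4.1, the costs of $S_\pi$ and $T_\pi$ differ by at most $\varepsilon\operatorname{cost}(T,C)$. Taking the maximum over $\pi$ shows that $\bigcup_\pi S_\pi$ is an $\varepsilon$-coreset.

Every edge of $\pi$ has length at most $(\Lambda-1)\operatorname{opt}+2\alpha\le\Lambda$ after scaling. So $L\le l\Lambda$ and $M\le(l/\varepsilon)^{O(dl)}\Lambda$. Each of the at most $k$ clusters contributes at most $M^k$ curves. Computing all functions $G_\tau$ takes time $O(N)$, and each curve is then tested against $M^k$ tuples. ◀

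For the lower bound we encode sets as planar curves. Let $U$ be a positive integer and $H=10U+10$. For $A\subseteq[U]$, the curve $\tau_A$ starts in $(0,-1)$ and ends in $(H,-1)$. In between it visits, for each $i\in A$ in increasing order, the vertices
$$(10i-3,-1),\quad(10i-3,1),\quad(10i+3,1),\quad(10i+3,-1).$$
For $i\in[U]$, the *probe* $\sigma_i\in\Delta_5$ has the vertices
$$(0,0),\quad(10i,0),\quad(10i,-2),\quad(10i,0),\quad(H,0).$$

▶ **Lemma 4.3.** *If $i\notin A$ then $d_F(\sigma_i,\tau_A)=1$, and if $i\in A$ then $d_F(\sigma_i,\tau_A)\ge3$. Every $\tau_A$ is within distance 1 of the segment from $(0,0)$ to $(H,0)$, and $d_F(\tau_A,\tau_B)\ge2$ for $A\ne B$.*

**Proof.** Let $i\notin A$. Traverse both curves with equal first coordinates, and let one curve wait while the other moves vertically. The distance never exceeds 1, and it equals 1 at the start. The same traversal works for the segment.

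If $i\in A$, all points of $\tau_A$ with first coordinate in $(10i-3,10i+3)$ have height 1. So the vertex $(10i,-2)$ of $\sigma_i$ has distance at least 3 from every point of $\tau_A$. Likewise, for $i\in A\setminus B$ the point $(10i,1)$ of $\tau_A$ has distance at least 2 from every point of $\tau_B$. ◀

▶ **Theorem 4.4.** *Let $d\ge2$, $l\ge5$ and $\varepsilon<1/2$. For every integer $b\ge2$ there is a set $T$ of $b^k$ curves of complexity $4k+2$, with elongation $\Lambda=\Theta(b)$, such that no proper subset of $T$ is an $\varepsilon$-coreset. If $k\ge2$, every $\varepsilon$-coreset has at least $b^k$ curves, even if it may contain arbitrary curves of any complexity.*

**Proof.** Split $[U]$, where $U=kb$, into $k$ blocks of size $b$. Call $A$ a *transversal* if it has exactly one element in each block, and let $T$ consist of the curves $\tau_A$ of all transversals. Since $b^k>k$, two curves share a nearest center in any solution. Lemma 4.3 thus gives $\operatorname{opt}=1$, and so $\Lambda=\Theta(b)$.

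Let $S$ be an $\varepsilon$-coreset. For a transversal $A$, the center-set $\{\sigma_i:i\in A\}$ has cost at least 3 on $T$. So $S$ contains a curve $\rho_A$ with
$$d_F(\sigma_i,\rho_A)\ge3(1-\varepsilon)>3/2\qquad\text{for all }i\in A.$$
The only such curve in $T$ is $\tau_A$, which proves the first claim.

Now let $k\ge2$, and suppose that $\rho_A=\rho_B$ for transversals $A\ne B$. Choose distinct $i\in A$ and $j\in B$ from the same block. No transversal contains both, so $\{\sigma_i,\sigma_j\}$ has cost 1 on $T$. On $S$ its cost exceeds $3/2>1+\varepsilon$, a contradiction. ◀

## 5 Queries for the (k, l)-center Objective

By Theorem 4.4, a coreset may have to be as large as the input. Fast queries are still possible, because Theorem 3.3 describes each curve by $O(|\tau|)$ steps however long its edges are.

We keep the notation of Section 4 and fix $\pi\in\Pi$. The steps of all functions $G_\tau$, $\tau\in T_\pi$, cut $[M]$ into $O(N)$ *elementary intervals*, on each of which all these functions are constant. We build a balanced binary tree with these intervals as leaves. As in a segment tree, a range of leaves is the disjoint union of the ranges of $O(\log N)$ *canonical nodes*, and these nodes have $O(\log N)$ ancestors in total. A node counts as its own ancestor.

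For every node $v$ and every value $\theta\in V$ we define two sets of curves:

- $X_{\theta,v}$ contains $\tau$ if $v$ is a canonical node of a step on which $G_\tau\ge\theta$.
- $Y_{\theta,v}$ contains $\tau$ if $v$ is an ancestor of such a canonical node.

The non-empty sets among these, taken over all $\pi\in\Pi$, form our instance of set disjointness.

▶ **Theorem 5.1.** *Let $d,k,l$ and $\varepsilon\in(0,1)$ be constants.*

*(a) Let $T$ be a set of polygonal curves in $\mathbb{R}^d$ with $N$ vertices in total. Given $\Pi$, one can construct in time $O(N\log N)$ an index of size $O(N)$ and an instance of $k$-set disjointness of size $O(N\log N)$. The elements of the instance are the curves, and $\tau$ lies in $O(|\tau|\log N)$ sets. A $(1+\varepsilon)$-approximate clustering query is answered with $O(\log^kN)$ disjointness queries and $O(\log^kN)$ additional time.*

*(b) Let $d\ge2$ and $l\ge5$. From an instance of $k$-set disjointness of size $N$ one can construct, in time $O(N\log N)$, a set of planar curves with at most $6N$ vertices and integer coordinates of magnitude $O(N)$. For any $\gamma<3$, a disjointness query is answered with one $\gamma$-approximate clustering query on these curves and $O(1)$ additional time.*

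**Proof.** (a) The index consists of $\Pi$ and the trees. Each step of $G_\tau$ puts $\tau$ into $O(\log N)$ sets, which gives the bounds on size and construction time.

Given $C$, we compute $E_\pi(T_\pi,C)$ for every $\pi$. The value $\mu$, the set $C_\pi$ and the sets $K(\sigma)$ take constant time. If $\mu\ge3/10$ we are done with $\pi$. Otherwise list $C_\pi$ as $\sigma_1,\dots,\sigma_k$, with repetitions if necessary. For $\theta\in V$ put
$$Z_j=\{\tau\in T_\pi: G_\tau(\kappa)\ge\theta\text{ for some }\kappa\in K(\sigma_j)\}.$$
Then $E_\pi(T_\pi,C)\ge\theta$ if and only if $Z_1\cap\dots\cap Z_k\ne\emptyset$.

Let $I$ be one of the $O(1)$ intervals of $K(\sigma_j)$. By binary search we enlarge $I$ to the union of the elementary intervals that it meets, which does not change $Z_j$. Two ranges of leaves intersect exactly when a canonical node of one is an ancestor of a canonical node of the other. So the curves with $G_\tau\ge\theta$ somewhere on $I$ form the set
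$$\bigcup_{v\text{ canonical for }I}Y_{\theta,v}\ \ \cup\bigcup_{v\text{ ancestor of a canonical node of }I}X_{\theta,v}.$$
Hence each $Z_j$ is a union of $O(\log N)$ stored sets. By distributivity, $O(\log^kN)$ disjointness queries decide whether the sets $Z_j$ have a common element. Trying all $\theta\in V$ determines $E_\pi(T_\pi,C)$.

By Lemma 4.1, the maximum of these estimates lies within a factor $1\pm\varepsilon/2$ of $\operatorname{cost}(T,C)$. Dividing by $1-\varepsilon/2$ gives a $(1+2\varepsilon)$-approximate answer, so it suffices to run the construction with $\varepsilon/2$.

(b) For each element $e$ of $X_1\cup\dots\cup X_U$, let $A(e)=\{i:e\in X_i\}$, and let $T$ consist of the curves $\tau_{A(e)}$. They have at most $\sum_e(4|A(e)|+2)\le6N$ vertices, and $U\le N$. By Lemma 4.3, the center-set $\{\sigma_{i_1},\dots,\sigma_{i_k}\}$ has cost at least 3 if $X_{i_1},\dots,X_{i_k}$ have a common element, and cost 1 otherwise. A $\gamma$-approximate answer distinguishes the two cases. ◀

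The factor 3 in part (b) is exactly where the problem becomes easy. Let $S$ be the first $k+1$ curves chosen by Gonzalez's farthest-first traversal of $T$ [17], and let $r$ be the distance from the last of them to the others. These curves have pairwise distance at least $r$, so $\operatorname{cost}(S,C)\ge r/2$ for every $C$. Every input curve is within distance $r$ of $S$. Thus $\operatorname{cost}(S,C)\le\operatorname{cost}(T,C)\le3\operatorname{cost}(S,C)$.

We now insert two standard solutions for set disjointness. The first separates large from small sets, cf. [12, 16].

▶ **Corollary 5.2.** *Let $d,k,l,\varepsilon$ be constants, and let $T$ have $N$ vertices in total and at most $m$ per curve. After polynomial preprocessing time, $(1+\varepsilon)$-approximate clustering queries can be answered deterministically*

*(a) in time $\widetilde O(Q)$ with space $\widetilde O(N+(N/Q)^k)$, for any chosen $Q\ge1$, and*

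*(b) in time $O(\log^{k+1}N)$ with space $O(Nm^{k-1}\log^kN)$.*

**Proof.** (a) Store every set as a sorted array. At most $O(N\log N/Q)$ sets have more than $Q$ elements, and we tabulate the answers for all $k$-tuples of these. Any other query involves a set with at most $Q$ elements, which we look up one by one in the remaining sets.

(b) Store all $k$-tuples of sets with a common element in a sorted array. A curve $\tau$ is a common element for $O(|\tau|^k\log^kN)$ tuples, and $\sum_\tau|\tau|^k\le Nm^{k-1}$. A disjointness query is one binary search. ◀

Lower bounds transfer in the other direction. The *Strong SetDisjointness Conjecture* of Goldstein et al. [16] states that a data structure for 2-set disjointness of size $N$ with query time $Q$ needs space $\widetilde\Omega(N^2/Q^2)$. Kopelowitz et al. [19] proved that, under the 3SUM conjecture, preprocessing time $O(N^p)$ and query time $O(N^q)$ for this problem require $p+2q\ge2$. Since indices may be repeated in a query, Theorem 5.1(b) gives the following.

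▶ **Corollary 5.3.** *Let $k\ge2$, $d\ge2$, $l\ge5$ and $\gamma<3$, and consider $\gamma$-approximate clustering queries on the word RAM. Under the Strong SetDisjointness Conjecture, query time $Q$ requires space $\widetilde\Omega(N^2/Q^2)$. Under the 3SUM conjecture, preprocessing time $O(N^p)$ with $p\ge1$ and query time $O(N^q)$ require $p+2q\ge2$.*

## 6 Queries for Symmetric-Norm Objectives

For a center-set $C$, let $x_1\ge\dots\ge x_n$ be the distances from the input curves to their nearest centers. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. The center objective, the median objective and the sum of the $s$ largest distances are all symmetric norms of $x$.

Symmetric norms are monotone on non-negative vectors. They also satisfy Ky Fan's dominance principle [4, Chapter IV]: if $x$ and $y$ are non-negative and non-increasing, and no prefix sum of $y$ exceeds that of $x$, then $\|y\|\le\|x\|$.

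We recover $x$ approximately from the center costs of random subsets of $T$. The idea is that of Aronov and Har-Peled's reduction from approximate counting to emptiness [3].

▶ **Theorem 6.1.** *Let $d,k,l,\varepsilon$ be constants and $n\ge2$. There is a randomized data structure with either pair of bounds from Corollary 5.2, multiplied by $O(\log^2n)$, that has the following property. For each fixed center-set it returns a vector $\tilde y\in\mathbb{R}^n$, described by $O(\log n)$ constant blocks, such that with probability at least $1-1/n$ every symmetric norm satisfies $\big|\|\tilde y\|-\|x\|\big|\le\varepsilon\|x\|$.*

**Proof.** Put $x_i=0$ for $i>n$. Let $z_1=1$ and $z_{j+1}=z_j+\lceil\varepsilon z_j\rceil$, and let block $j$ consist of the ranks $z_j,\dots,z_{j+1}-1$. There are $O(\log n)$ blocks with $z_j\le n$. For each of them we draw $t=\Theta(\varepsilon^{-2}\log n)$ independent samples of $T$, each containing every curve independently with probability $p=1/(2z_j)$. On every sample we build the structure of Corollary 5.2. An empty sample has cost 0.

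The exact cost $Y$ of one sample for block $j$ satisfies
$$\Pr[Y>x_{z_j}]\le p_1:=1-(1-p)^{z_j-1},\qquad\Pr[Y\ge x_{z_{j+1}-1}]\ge p_2:=1-(1-p)^{z_{j+1}-1}.$$
Moreover, $p_2-p_1\ge\frac12(1-e^{-\varepsilon/2})\ge\varepsilon/6$. Define $y$ on block $j$ to be the $\lceil t(p_1+p_2)/2\rceil$-th largest of the $t$ exact costs. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ this value lies in $[x_{z_{j+1}-1},x_{z_j}]$ for all $j$. Assume that this event occurs.

Then $y$ is non-increasing and agrees with $x$ on blocks of size one. Every larger block has size at most $2\varepsilon z_j$. So for every $s\le n$,
$$\sum_{i\le s}|x_i-y_i|\le2\varepsilon\sum_{j:\,z_j\le s}z_j\,(x_{z_j}-x_{z_{j+1}})=2\varepsilon\sum_{i\le s}\ \sum_{j:\,i\le z_j\le s}(x_{z_j}-x_{z_{j+1}})\le2\varepsilon\sum_{i\le s}x_i.$$
By the dominance principle, $(1-2\varepsilon)\|x\|\le\|y\|\le(1+2\varepsilon)\|x\|$ for every symmetric norm.

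The data structure returns the vector $\tilde y$ that is defined like $y$, but from the approximate costs. Then $y\le\tilde y\le(1+\varepsilon)y$ in every coordinate, so the relative error in any symmetric norm is at most $5\varepsilon$. Running the construction with $\varepsilon/5$ completes the proof. ◀
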